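\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ESO}{\Sigma^1_1}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\PML}{\mathrm{PML}}
\newcommand{\A}{\langle \mathrm{A} \rangle}
\newcommand{\val}{\mathrm{val}}

\title{Arity of Existential Second-Order Logic over Finite Models:\\ Universal Quantifiers and Prefix Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how large an arity the quantified relations of an existential second-order sentence need over finite relational models. First, we prove that a sentence whose prenex first-order part has $u\geq 2$ universal quantifiers, and any number of existential ones, is equivalent to a sentence which has $u$ universal quantifiers and quantifies only relations of arity at most $u$. Such a normal form was known for sentences that may quantify functions. Secondly, we determine the least sufficient arity for every quantifier prefix, when the input vocabulary is unrestricted. For a prefix with $u\geq 1$ universal quantifiers it is $u-1$ if the prefix is in $\exists^*\forall^*$, it is $2$ if the prefix is in $\exists^*\forall\exists\exists\exists^*$, and it is $u$ otherwise. In particular, a prefix class is contained in monadic NP exactly when no universal quantifier is followed by two further quantifiers, and this criterion also holds over directed graphs. Finally, we prove that an axiom of polyadic Boolean modal logic can be added to a sentence with $u\geq 2$ universal quantifiers without raising the arity above $u$, and that the least sufficient arity for $k\geq 3$ first-order variables is $k-1$.
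\end{abstract}

\section{Introduction}\label{sec:introduction}

Several logics that were designed for binary relations have turned out to be insensitive to arity. Boolean modal logic is a good example. In its polyadic version the accessibility relations may have any arity, and they can be complemented, intersected and permuted. Jaakkola \cite{Jaakkola} proved that model checking remains \textsc{PTime}-complete for this logic, and that satisfiability remains \textsc{ExpTime}-complete when complementation is the only operator. Hella and Kuusisto \cite{HK} had earlier found a semantic form of this insensitivity. They showed that if the accessibility relations of polyadic Boolean modal logic (with identity, but without permutations) are existentially quantified, then the resulting properties can be defined in existential second-order logic $\ESO$ by quantifying only sets. They presented this as an instance of a general problem: in which fragments of $\ESO$ is it redundant to quantify relations of high arity?

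This problem concerns a basic resource of $\ESO$. By Fagin's theorem \cite{Fagin74} the logic captures NP, and a sentence that quantifies $d$-ary relations describes a problem with certificates of $O(n^d)$ bits on models of size $n$. The case $d=1$, known as \emph{monadic NP}, is the one for which we have the best methods for proving undefinability, see for example \cite{FSV}. Ajtai \cite{Ajtai} proved that every increase in arity adds expressive power, provided that the arity of the input relations may grow as well. Let us define the \emph{arity} of a fragment of $\ESO$ as the least $d$ such that each of its sentences is equivalent, over finite models, to a $\ESO$-sentence that quantifies only relations of arity at most $d$.

Among the most studied fragments of $\ESO$ are the \emph{prefix classes} $\ESO(Q)$, in which the first-order part is a prenex sentence with the quantifier prefix $Q$. They have been classified with respect to zero-one laws \cite{KV}, regularity over strings \cite{EGG} and computational complexity over graphs \cite{GKS,Tantau}. To our knowledge, their arities have not been determined. The closest earlier result is a theorem of Grandjean and Olive \cite{GO04}, who allow the quantification of \emph{functions}. They proved that a sentence with $u$ universal quantifiers is then equivalent to one with $u$ universal quantifiers whose quantified functions and relations are at most $u$-ary, and that these sentences capture nondeterministic time $O(n^u)$ on random access machines. (In \cite{GO16} they obtain a relational version for purely universal sentences over pictures with a built-in successor function.) Replacing the functions with their graphs gives relations of arity $u+1$. This bound is too weak to place any class with a universal quantifier inside monadic NP, and for no $u\geq 1$ does it give certificates of $O(n^u)$ bits.

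Our main result is that the normal form of Grandjean and Olive holds in purely relational $\ESO$ as soon as there are two universal quantifiers. For $u\geq 2$, every sentence with $u$ universal quantifiers is equivalent over finite models to one that has $u$ universal quantifiers and quantifies only relations of arity at most $u$. For $u=1$ this is false. Together with matching lower bounds and separate arguments for the remaining prefixes, the normal form determines the arity of every prefix class. If $Q$ contains $u$ universal quantifiers, then
\begin{equation}\label{eq:classification}
\ar(\ESO(Q)) =
\begin{cases}
\max(u-1,0) & \text{if } Q\in \exists^*\forall^*,\\
2 & \text{if } Q\in \exists^*\forall\exists\exists\exists^*,\\
u & \text{otherwise.}
\end{cases}
\end{equation}
Hence the maximal prefix classes inside monadic NP are $\ESO(\exists^*\forall\forall)$ and $\ESO(\exists^*\forall\exists)$. Over strings the boundary lies elsewhere, since there the whole class $\ESO(\exists^*\forall\exists^*)$ defines only regular languages \cite{EGG}. Like Ajtai's theorem, the lower bounds in (\ref{eq:classification}) use input relations whose arity grows with $u$. Over the fixed vocabulary of directed graphs we determine only the boundary of monadic NP, which turns out to be the same as in the general case.

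The idea behind the normal form is the following. Once its witnesses are fixed, a sentence with $u$ universal quantifiers inspects only $O(n^u)$ tuples of each quantified relation. With $u$-ary functions one can afford to list these tuples. Such a list takes on the order of $n^u\log n$ bits, so it does not fit into $u$-ary relations. We therefore store the truth values of the inspected tuples \emph{without storing the tuples}. In the theory of data structures this is called the retrieval problem, and we borrow three ideas from that area: representing each value as a sum of a few table entries \cite{MWHC,CKRT,DP}, splitting the keys into small groups that share their random tables \cite{DR}, and hashing by tabulation \cite{CW}. Our task is to arrange these so that a query becomes a fixed existential formula, and so that the consistency of the answers can be enforced with two universal quantifiers, on models that have no order or arithmetic.

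We also combine the normal form with a property of polyadic Boolean modal logic that is central in \cite{Jaakkola}, namely that its boxes constrain the table of one tuple at a time. This shows that a modal axiom of any arity and modal depth can be added to a sentence with $u\geq 2$ universal quantifiers without raising the arity above $u$. The same argument shows that $\ESO$ with $k\geq 3$ first-order variables has arity $k-1$. The case $k=2$, which was raised by Gr\"adel and Rosen \cite{GR}, is not treated here.

Section \ref{sec:preliminaries} contains the definitions and the results that we quote. The normal form is proved in Section \ref{sec:normal_form} and the classification (\ref{eq:classification}) in Section \ref{sec:prefix}. Section \ref{sec:modal} deals with modal axioms and finite variable fragments.

\section{Preliminaries}\label{sec:preliminaries}

All vocabularies are finite and relational, and nullary relation symbols are allowed. Equality is always available. Models are finite and non-empty, and the domain of a model $\mathfrak{A}$ is denoted by $A$. Two sentences are \emph{equivalent} if they have the same finite models. We write $\oplus$ for exclusive or. For standard notions of finite model theory we refer to \cite{Libkin}.

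A \emph{$\ESO$-sentence} has the form $\exists\sigma\,\varphi$, where $\sigma$ is a finite set of relation symbols and $\varphi$ is a first-order sentence. The other symbols of $\varphi$ form the \emph{input vocabulary}. The sentence is \emph{$d$-ary} if every symbol in $\sigma$ has arity at most $d$. Thus the $0$-ary sentences have the expressive power of first-order logic, and the $1$-ary sentences define monadic NP. For a set $\mathcal{L}$ of $\ESO$-sentences, $\ar(\mathcal{L})$ is the least $d$ such that every member of $\mathcal{L}$ is equivalent to a $d$-ary $\ESO$-sentence. The first-order part of the latter sentence may be arbitrary.

A \emph{prefix} is a word $Q$ over $\{\forall,\exists\}$. It is \emph{mixed} if it does not belong to $\exists^*\forall^*$. We let $\ESO(Q)$ denote the set of sentences $\exists\sigma\,\varphi$, over all input vocabularies, in which $\varphi$ is prenex and has the prefix $Q$. The quantifier-free part of $\varphi$ is its \emph{matrix}. By adding dummy quantifiers we may regard $\ESO(Q)$ as a part of $\ESO(Q')$ whenever $Q$ is a subsequence of $Q'$. We let $\ESO(u\forall)$ denote the union of the classes $\ESO(Q)$ for which $Q$ has at most $u$ universal quantifiers. In $\ESO(\FO^k)$ the first-order part need not be prenex, but it uses only $k$ variables.

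\begin{lemma}\label{lemma:conjunction}
A conjunction of prenex sentences, each with at most $u$ universal quantifiers, is equivalent to a prenex sentence with $u$ universal quantifiers.
\end{lemma}
\begin{proof}
We can write each conjunct as $\exists\bar y_0\forall x_1\exists \bar y_1\dots\forall x_u\exists\bar y_u\,\beta$, in such a way that the conjuncts share the variables $x_1,\dots,x_u$ and no others. Now pull out the quantifiers from left to right, using the fact that $\forall$ distributes over conjunction.
\end{proof}

Suppose that a prenex sentence with $u$ universal quantifiers is true in $\mathfrak{A}$, and fix Skolem functions for it. They extend each of the $|A|^u$ assignments of the universal variables to an assignment that satisfies the matrix. We call these extended assignments \emph{plays}. A tuple is \emph{inspected} for a relation symbol $R$ if it is the value, in some play, of the argument list of some $R$-atom of the matrix.

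Our lower bounds rely on two known results. The first is the one-sided case of Ajtai's bound on the correlation between parity and circuits of constant depth \cite{Ajtai}. A sharper bound can be found in \cite{Hastad}.

\begin{proposition}\label{prop:ajtai}
Let $c\geq 1$ and $\varepsilon>0$, and let $N$ be sufficiently large. Consider a Boolean circuit with $N$ inputs, unbounded fan-in, depth at most $c$ and size at most $N^c$. If it accepts only strings with an even number of ones, then it accepts at most a fraction $2^{-N^{1-\varepsilon}}$ of all strings.
\end{proposition}

The second is Gaifman's theorem \cite{Gaifman}. Distances are measured in the Gaifman graph. A formula $\chi(x)$ is \emph{$\ell$-local} if its quantifiers are relativized to the ball of radius $\ell$ around $x$. A \emph{basic local sentence} states, for some $t$, some $\ell$ and some $\ell$-local $\chi$, that there are $t$ elements which satisfy $\chi$ and whose pairwise distances exceed $2\ell$.

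\begin{proposition}\label{prop:gaifman}
Every first-order sentence is equivalent to a Boolean combination of basic local sentences.
\end{proposition}

\section{Arity of $\ESO(u\forall)$}\label{sec:normal_form}

The goal of this section is the following normal form.

\begin{theorem}\label{thm:normal_form}
Let $u\geq 2$. Every sentence of $\ESO(u\forall)$ can be effectively transformed into a $u$-ary sentence of $\ESO(u\forall)$ which has the same finite models.
\end{theorem}

We will first describe how the truth values of $O(|A|^u)$ tuples can be stored in $u$-ary relations with the help of a few small functions. After that we will eliminate the functions.

A \emph{sparse function} on a finite set $A$ is a partial function from $A^j$ to $A$, for some $j\geq 0$, which is defined on at least one and at most $|A|$ arguments. For example, constants and total unary functions are sparse. A \emph{$u$-ary decoder} is a quantifier-free formula $\delta(x_1,\dots,x_r)$ whose relation symbols have arity at most $u$ and which, as an exception to our conventions, may contain function symbols of any arity. An \emph{interpretation} of $\delta$ over $A$ assigns relations to its relation symbols and sparse functions to its function symbols. Let $K\subseteq A^r$ and $\lambda:K\to\{0,1\}$. An interpretation \emph{stores} $\lambda$ if all terms of $\delta$ are defined on all of $A^r$, and $\delta(\bar a)$ has the truth value $\lambda(\bar a)$ for every $\bar a\in K$. We call the members of $K$ \emph{keys}. The truth value of $\delta$ on other tuples is irrelevant.

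\begin{lemma}\label{lemma:storage}
Given integers $r,u,C\geq 1$, one can construct a $u$-ary decoder $\delta(x_1,\dots,x_r)$ with the following property. For every finite non-empty set $A$, every $K\subseteq A^r$ with $|K|\leq C|A|^u$ and every $\lambda:K\to\{0,1\}$, some interpretation of $\delta$ over $A$ stores $\lambda$.
\end{lemma}
\begin{proof}
Let $m:=\lfloor |A|^{1/3}\rfloor$, so that $m^3\leq |A|\leq 8m^3$. We identify the group $\mathbb{Z}_m$ with a subset $D$ of $A$. Every function from $D^j$ to $A$ with $j\leq 3$ is sparse. This applies in particular to the addition of $D$ and to a fixed injection $p:D^3\to A$.

We say that a map $F:A^r\to D^j\times\{0,1\}^b$ is \emph{computed} if its first $j$ coordinates are given by terms and its last $b$ coordinates by $u$-ary decoders, and all terms involved are defined on all of $A^r$. We use three ways of computing maps. In each of them the terms and formulas do not depend on $A$. Only the interpretation of their symbols does.
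\begin{enumerate}
\item Let $f_1,\dots,f_r$ be arbitrary maps from $A$ to the group $D^j$. Then the map
\[\bar a\mapsto f_1(a_1)+\dots+f_r(a_r)\]
is computed, using unary functions and addition. If all values of the maps $f_i$ are chosen uniformly and independently, we call it a \emph{random hash function}. Its values on two distinct tuples $\bar a$ and $\bar a'$ are uniform and independent. To see this, pick $i$ with $a_i\neq a_i'$ and condition on all choices except $f_i(a_i)$ and $f_i(a_i')$.
\item If $F:A^r\to D^j\times\{0,1\}^b$ is computed, $j\leq 3u$ and $T:D^j\times\{0,1\}^b\to\{0,1\}$ is arbitrary, then $T\circ F$ is computed. Indeed, we pad the $j$ terms to $3u$ terms with a constant from $D$, pack these into $u$ terms with $p$, and use one $u$-ary relation for each value of the $b$ bits.
\item If $F:A^r\to D^3$ is computed and $e:D^3\to D\times\{0,1\}^b$ is arbitrary, then $e\circ F$ is computed. The first coordinate of $e$ is a sparse function, and the other coordinates are covered by the previous item.
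\end{enumerate}

We will prove the following statement by induction on $s=0,\dots,3u$. For every power of two $C$ there is a $u$-ary decoder $\delta_{s,C}$, not depending on $A$, which can store every $\lambda$ that has at most $Cm^s$ keys. Since $|A|^u\leq 8^um^{3u}$, the case $s=3u$ gives the lemma.

For $s=0$ we take the formula $\bigvee_{i\leq C}(\bar x=\bar c_i\land B_i)$, where each $\bar c_i$ is a tuple of constants and each $B_i$ is a nullary relation symbol.

Suppose that $s\geq 1$ and $|K|\leq Cm^s$. Let $M:=2Cm$. Choose $b$ with $2^b=8C$ and let $W:=D\times\{0,1\}^b$, so that $|W|=4M$. We choose, independently of each other, random hash functions
\[h:A^r\to D^{s-1}\qquad\text{and}\qquad g:A^r\to D^3\]
and four uniformly random functions $e_1,\dots,e_4:D^3\to W$. The \emph{bucket} of $\bar d\in D^{s-1}$ is the set of keys $\bar a$ with $h(\bar a)=\bar d$. With each key $\bar a$ we associate the vector $v(\bar a)\in(\mathbb{F}_2^W)^4$ whose $i$th component is the unit vector at $e_i(g(\bar a))$. A bucket is \emph{good} if no non-empty set of its keys has vectors that sum to zero. Otherwise it is \emph{bad}.

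Fix $\bar d$ and let $X$ be the size of its bucket. Let $X'$ equal $X$ if the bucket is bad and $0$ if it is good. We claim that the expectation of $X'$ is at most $8C^3+3$.

Consider first the event $X>M$. The mean $\mu$ of $X$ is $|K|/m^{s-1}\leq M/2$, and by pairwise independence the variance of $X$ is at most $\mu$. If $X>M$, then $X-\mu\geq X/2$ and hence $X\leq 4(X-\mu)^2/M$. Thus this event contributes at most $4\mu/M\leq 2$ to the expectation of $X'$.

Next, condition on a choice of $h$ for which $X\leq M$. The probability that $g$ is not injective on the bucket is at most $M^2/m^3$. Condition further on a choice of $g$ that is injective on it. Then the values $e_i(g(\bar a))$, for $i\leq 4$ and $\bar a$ in the bucket, are uniform and independent. Consider a set of $k\geq 1$ keys from the bucket. The $i$th components of their vectors sum to zero only if the keys can be split into pairs with equal values of $e_i\circ g$. There are at most $k^{k/2}$ ways to split them into pairs, so this has probability at most $(k/4M)^{k/2}$. Using $\binom{M}{k}\leq(3M/k)^k$, we find that the bucket is bad with probability at most
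\[\sum_{k=1}^{M}\binom{M}{k}\Big(\frac{k}{4M}\Big)^{2k}\leq\sum_{k=1}^{M}\Big(\frac{k}{4M}\Big)^{k}\leq\frac{1}{M}\sum_{k\geq 1}\frac{k}{4^k}\leq\frac{1}{M}.\]
Hence the event $X\leq M$ contributes at most $M(M^2/m^3+1/M)=8C^3+1$, which proves the claim.

There are $m^{s-1}$ buckets and $8C^3+3\leq 16C^3$. We can therefore fix $h,g,e_1,\dots,e_4$ so that at most $16C^3m^{s-1}$ keys lie in bad buckets. By the induction hypothesis, the restriction of $\lambda$ to these keys can be stored with $\delta_{s-1,16C^3}$. In a good bucket the vectors $v(\bar a)$ are linearly independent, so some linear functional maps each $v(\bar a)$ to $\lambda(\bar a)$. Collecting the coefficients of these functionals, we obtain maps $T_1,\dots,T_4:D^{s-1}\times W\to\{0,1\}$ such that
\[\bigoplus_{i=1}^4T_i\big(h(\bar a),e_i(g(\bar a))\big)=\lambda(\bar a)\]
for every key $\bar a$ in a good bucket. Let $G:D^{s-1}\to\{0,1\}$ indicate the good buckets. We define $\delta_{s,C}(\bar x)$ as
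\[\Big(G(h(\bar x))\land\bigoplus_{i=1}^4T_i\big(h(\bar x),e_i(g(\bar x))\big)\Big)\ \lor\ \Big(\neg G(h(\bar x))\land\delta_{s-1,16C^3}(\bar x)\Big),\]
where the symbols of $\delta_{s-1,16C^3}$ are kept apart from the others. Since $D^{s-1}\times W=D^s\times\{0,1\}^b$ and $s\leq 3u$, items 1--3 show that this expression is a $u$-ary decoder. The interpretation that we have described stores $\lambda$.
\end{proof}

Our next step is to express sparse functions with binary relations. This is the only place where we need two universal quantifiers. For a function symbol $f$ of arity $j$ we introduce binary relation symbols $F_1,\dots,F_{j+1}$. We think of the graph of $f$ as a list whose rows are indexed by the elements of the model, and $F_i(w,y)$ says that the $i$th entry of row $w$ is $y$. Let
\[\gamma_f(y_1,\dots,y_{j+1}):=\exists w\bigwedge_{i\leq j+1}F_i(w,y_i).\]
The \emph{axioms} of $f$ are the sentences $\forall w\exists y\forall z\,(F_i(w,z)\leftrightarrow z=y)$, for $i\leq j+1$, together with
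\[\forall w\forall w'\exists\bar y\exists\bar y'\Big(\bigwedge_{i\leq j+1}\big(F_i(w,y_i)\land F_i(w',y_i')\big)\land\Big(\bigwedge_{i\leq j}y_i=y_i'\to y_{j+1}=y_{j+1}'\Big)\Big).\]
In every model of the axioms, $\gamma_f$ defines the graph of a partial function. Conversely, every sparse function arises in this way, because its graph can be listed in $|A|$ rows, with repetitions if necessary.

From a decoder $\delta(\bar x)$ we now obtain two existential relational formulas. The formula $\delta^+(\bar x)$ existentially quantifies one new variable for each subterm of $\delta$ that is not a variable. It uses the formulas $\gamma_f$ to state that these variables hold the values of the subterms, and it asserts $\delta$ with the terms replaced by the new variables. The formula $\delta^-(\bar x)$ is the same, except that it asserts $\neg\delta$. In a model of the axioms no tuple satisfies both $\delta^+$ and $\delta^-$. If all terms are defined, then $\delta^+$ agrees with $\delta$ and $\delta^-$ agrees with $\neg\delta$.

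We are ready to describe the translation. Fix a sentence $\Phi=\exists\sigma\,\varphi$ of $\ESO(u\forall)$, where $u\geq 2$. We may assume that $\varphi$ has exactly $u$ universal quantifiers and that its matrix $\beta$ is in negation normal form. Let $C\geq 1$ bound the number of atoms in $\beta$. For each $R\in\sigma$ of arity $r>u$, let $\delta_R$ be the decoder that Lemma \ref{lemma:storage} gives for $r$, $u$ and $C$, written with fresh symbols. In $\beta$ we replace each positive literal $R(\bar x)$ with $\delta_R^+(\bar x)$ and each negative literal $\neg R(\bar x)$ with $\delta_R^-(\bar x)$. Let $\varphi'$ be the resulting sentence. Finally, let $\Phi'$ be the conjunction of $\varphi'$ and the axioms of all function symbols, preceded by existential quantifiers for the new relation symbols and for the remaining symbols of $\sigma$.

The sentence $\Phi'$ is $u$-ary. The formula that replaced $\beta$ is equivalent to an existential formula, so $\varphi'$ has a prenex form with $u$ universal quantifiers. Each axiom has two universal quantifiers. By Lemma \ref{lemma:conjunction}, we can write $\Phi'$ as a sentence of $\ESO(u\forall)$. The following lemma thus completes the proof of Theorem \ref{thm:normal_form}.

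\begin{lemma}
The sentences $\Phi$ and $\Phi'$ are equivalent.
\end{lemma}
\begin{proof}
Suppose that an expansion of $\mathfrak{A}$ satisfies $\varphi'$ and the axioms. Interpret each eliminated symbol $R$ as the relation defined by $\delta_R^+$. Then $\delta_R^+(\bar x)$ implies $R(\bar x)$ and $\delta_R^-(\bar x)$ implies $\neg R(\bar x)$. As $\beta$ is in negation normal form, $\varphi$ is true, and hence $\mathfrak{A}\models\Phi$.

Conversely, suppose that an expansion of $\mathfrak{A}$ satisfies $\varphi$, and fix Skolem functions. For each eliminated symbol $R$, at most $C|A|^u$ tuples are inspected. Choose an interpretation of $\delta_R$ that stores the truth values of $R$ on these tuples, and encode its sparse functions so that the axioms hold. In every play, each replaced literal has the same truth value as the formula that replaced it. Thus the same Skolem functions show that $\varphi'$ is true, and hence $\mathfrak{A}\models\Phi'$.
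\end{proof}

\section{Arity of prefix classes}\label{sec:prefix}

We now turn to the classification.

\begin{theorem}\label{thm:classification}
Let $Q$ be a prefix with $u$ universal quantifiers. Over finite models and unrestricted input vocabularies, $\ar(\ESO(Q))$ equals
\begin{enumerate}
\item $\max(u-1,0)$, if $Q\in\exists^*\forall^*$;
\item $2$, if $Q\in\exists^*\forall\exists\exists\exists^*$; and
\item $u$, in all other cases.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:normal_form} gives the upper bound in the second case, since such sentences belong to $\ESO(2\forall)$. It also gives the upper bound in the third case when $u\geq 2$. The prefixes that remain are those in $\exists^*\forall^*$ and $\exists^*\forall\exists$. For both we use the following routine preparation.

\begin{lemma}\label{lemma:shapes}
Every sentence $\exists\sigma\,\exists\bar z\,Q_1x_1\dots Q_kx_k\,\beta$ with quantifier-free $\beta$ is equivalent to a $k$-ary sentence with the same prefix and the following property. Every atom with a quantified symbol of arity $k$ has a permutation of $x_1,\dots,x_k$ as its argument list, and the truth value of the matrix does not depend on these atoms unless $x_1,\dots,x_k$ have pairwise distinct values.
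\end{lemma}
\begin{proof}
Fix values $\bar c$ for $\bar z$. The \emph{core} of a tuple $\bar a$ is the list of its distinct entries that do not occur in $\bar c$, in the order of their first occurrence. The \emph{shape} of $\bar a$ records, for each entry, either the least $i$ such that the entry equals $c_i$, or its position in the core. A tuple is determined by its shape and its core.

For each $R\in\sigma$ and each shape $\pi$ we introduce a symbol $R_\pi$, meant to hold of the cores of those tuples in $R$ that have the shape $\pi$. We replace each atom $R(\bar v)$ with $\bigvee_\pi(\epsilon_\pi\land R_\pi(\bar v_\pi))$. Here $\epsilon_\pi$ is a conjunction of equalities and inequalities which says that $\bar v$ has the shape $\pi$, the list $\bar v_\pi$ consists of the variables at the positions that form the core, and we omit the disjuncts in which $\epsilon_\pi$ is unsatisfiable. For each $\bar c$, an interpretation of the old symbols gives an interpretation of the new ones with the same effect, and conversely. Each remaining list $\bar v_\pi$ consists of distinct variables among $x_1,\dots,x_k$, and $\epsilon_\pi$ implies that their values are distinct.
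\end{proof}

For a sentence of this form, a \emph{$k$-table} is a truth assignment to the atoms $R(x_{\pi(1)},\dots,x_{\pi(k)})$, where $R$ is a quantified symbol of arity $k$ and $\pi$ is a permutation, cf.\ \cite{Jaakkola}. We write $\beta[\rho]$ for the result of replacing these atoms in $\beta$ with their values in the table $\rho$.

\begin{lemma}\label{lemma:universal}
If $Q\in\exists^*\forall^u$, then $\ar(\ESO(Q))\leq\max(u-1,0)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lemma:shapes} with $k=u$. If $u=0$, we are done. Otherwise, the facts of arity $u$ that list the elements of a given $u$-element set matter only for the $u!$ assignments which enumerate that set. Hence they can be chosen separately for each set. We can therefore drop the quantified symbols of arity $u$ and replace the matrix $\beta$ with
\[\bigvee_{\rho}\ \bigwedge_{\pi}\ \beta(\bar z,x_{\pi(1)},\dots,x_{\pi(u)})[\rho],\]
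where $\rho$ ranges over the $u$-tables and $\pi$ over the permutations of $\{1,\dots,u\}$.
\end{proof}

For the prefix $\forall\exists$ the only difficulty is that two elements may choose each other as witnesses. We detect this with a colouring, in the spirit of the chromatic models of Pratt-Hartmann \cite{PH}.

\begin{lemma}\label{lemma:forall_exists}
If $Q\in\exists^*\forall\exists$, then $\ar(\ESO(Q))\leq 1$.
\end{lemma}
\begin{proof}
Consider a sentence $\exists\sigma\,\exists\bar z\,\forall x\exists y\,\beta$ of the form given by Lemma \ref{lemma:shapes}. For a $2$-table $\rho$, let $\rho^{-1}$ be the table obtained by exchanging $x$ and $y$. We drop the binary symbols of $\sigma$. In their place we quantify unary relations which encode a map $t$ from the domain to the $2$-tables and two maps $c,c'$ from the domain to $\{1,2,3\}$. The new matrix is
\[\beta[t(x)]\ \land\ c'(x)=c(y)\ \land\ \big(c'(y)=c(x)\to t(y)=t(x)^{-1}\big),\]
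which is quantifier-free after a case distinction.

Suppose that the old sentence is true, and let $f$ be the Skolem function for $y$. Let $t(a)$ be the table of the pair $(a,f(a))$. Consider the graph that joins $a$ to $f(f(a))$ whenever these elements differ. Each of its components has at most one cycle, so it has a proper $3$-colouring $c$. Let $c':=c\circ f$. For $b=f(a)$, the equality $c'(b)=c(a)$ implies that $f(b)=a$, and then $t(b)=t(a)^{-1}$. Thus $f$ is also a Skolem function for the new sentence.

Conversely, let $f$ be a Skolem function for the new sentence. Whenever $f(a)\neq a$, we give the pair $(a,f(a))$ the table $t(a)$. A two-element set $\{a,b\}$ is treated twice only if $f(a)=b$ and $f(b)=a$. In that case the second conjunct at $b$ gives $c'(b)=c(a)$, and the third conjunct at $a$ gives $t(b)=t(a)^{-1}$. Hence the tables are consistent, and any binary relations that extend them make the old sentence true.
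\end{proof}

This completes the upper bounds. All lower bounds but one come from Ajtai's example, the parity of a relation.

\begin{lemma}\label{lemma:parity}
Let $d\geq 1$. If $Q$ has $d+1$ universal quantifiers, or if $Q$ is mixed and has $d$ universal quantifiers, then $\ar(\ESO(Q))\geq d$.
\end{lemma}
\begin{proof}
A \emph{standard model} has the domain $\{1,\dots,n\}$, the cyclic successor relation $S$, the unary relations $\mathrm{Min}=\{1\}$ and $\mathrm{Max}=\{n\}$, and an arbitrary $d$-ary relation $P_d$.

No $(d-1)$-ary $\ESO$-sentence expresses over standard models that $|P_d|$ is even. Indeed, for a given $n$ there are $2^{O(n^{d-1})}$ ways to interpret the quantified relations. Each of them turns the first-order part into a circuit of constant depth and polynomial size in the $N=n^d$ bits of $P_d$. These circuits would accept only relations of even size, and together they would accept half of all relations. But by Proposition \ref{prop:ajtai} with $\varepsilon=1/(2d)$, they together accept at most a fraction $2^{O(n^{d-1})-n^{d-1/2}}$, which tends to zero.

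It remains to express the property in $\ESO(Q)$. For $1\leq i\leq d$ we quantify an $i$-ary symbol $T_i$ and an $(i-1)$-ary symbol $P_{i-1}$. Write $\bar y_i$ for $(y_1,\dots,y_{i-1})$. Let $\alpha(x,x',y_1,\dots,y_{d-1})$ be the conjunction of $\neg P_0$ and the following formulas, for $1\leq i\leq d$:
\begin{align*}
\mathrm{Min}(x)&\to\big(T_i(x,\bar y_i)\leftrightarrow P_i(x,\bar y_i)\big),\\
\neg\mathrm{Max}(x)&\to\big(T_i(x',\bar y_i)\leftrightarrow (T_i(x,\bar y_i)\oplus P_i(x',\bar y_i))\big),\\
\mathrm{Max}(x)&\to\big(P_{i-1}(\bar y_i)\leftrightarrow T_i(x,\bar y_i)\big).
\end{align*}
When $x'$ is the successor of $x$, these formulas say that $T_i$ holds the partial sums modulo two of $P_i$ along the first coordinate, and that $P_{i-1}$ holds the full sums. Thus $P_0$ is the parity of $|P_d|$.

If $Q$ has $d+1$ universal quantifiers, we use them for the variables of $\alpha$ and take the matrix $S(x,x')\to\alpha$. If $Q$ is mixed and has $d$ universal quantifiers, we use the first of them for $x$, the others for $y_1,\dots,y_{d-1}$, and an existential quantifier that follows the first universal one for $x'$. The matrix is then $S(x,x')\land\alpha$.
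\end{proof}

The last lower bound concerns the prefix $\forall\exists\exists$. It also shows that Theorem \ref{thm:normal_form} fails for $u=1$. Consider the following sentence about directed graphs:
\[\Theta:=\exists R\,\forall x\exists y\exists z\,\Big(E(x,x)\lor\big(E(y,y)\land\neg E(x,y)\land E(z,x)\land R(x,y)\land\neg R(z,y)\big)\Big).\]
We call the vertices with a loop \emph{values}. The relation $R$ gives every vertex a set of values. Each vertex $x$ without a loop must own a value which one of its predecessors does not own, and to which $x$ has no edge. We will build graphs in which this value is forced, but only by vertices that are far away from $x$.

For $q\geq 1$ and $s\geq 2$, the graph $G_{q,s}$ is defined as follows.
\begin{enumerate}
\item There is a set $Y$ of $s$ values.
\item For each $a\in Y$ there is a tree with the root $r_a$, whose edges point away from the root and whose leaves are at depth $2q$. Each node $v$ is assigned a value $\val(v)$, and $\val(r_a)=a$. Each inner node $v$ has $s-1$ children, one for each value other than $\val(v)$. The map $\val$ is not a part of the graph.
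\item Each leaf $v$ has an edge to every value other than $\val(v)$.
\item Each root has its own \emph{companion}, a new vertex that is joined to it by edges in both directions.
\end{enumerate}
For distinct $a,b\in Y$, let $w_{a,b}$ be the child of $r_a$ with the value $b$. The graph $G_{q,s}^{a,b}$ is obtained by replacing the edge $(r_a,w_{a,b})$ with the edge $(r_b,w_{a,b})$. In both graphs, every vertex outside $Y$ has exactly one predecessor.

\begin{lemma}\label{lemma:forced}
$G_{q,s}\models\Theta$, but $G_{q,s}^{a,b}\not\models\Theta$.
\end{lemma}
\begin{proof}
For the first claim, assign to each companion a value different from that of its root, and let $R$ be the graph of $\val$.

For the second claim, suppose that some $R$ and some choice of witnesses satisfy the matrix. We show by induction from the leaves that the witness $y$ of every node $v$ of positive depth is $\val(v)$. A leaf has no other choice. If $v$ is an inner node, then $v$ is the only predecessor of each child $w$, and so $R(v,\val(w))$ is false. This leaves only $\val(v)$. Now every value occurs among the children of $r_b$. Hence $R(r_b,y)$ is false for all $y\in Y$, and $r_b$ has no witness.
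\end{proof}

\begin{lemma}\label{lemma:not_monadic}
The sentence $\Theta$ is not equivalent to any $1$-ary $\ESO$-sentence.
\end{lemma}
\begin{proof}
Suppose that $\Theta$ is equivalent to $\exists\sigma\,\psi$, where we may assume that all symbols of $\sigma$ are unary. We call their interpretations \emph{colourings}. By Proposition \ref{prop:gaifman} we may assume that $\psi$ is a Boolean combination of basic local sentences. Let $q\geq 1$ bound the numbers $t$ and $\ell$ and the quantifier ranks of the local formulas $\chi$ in these sentences. Let $s$ be large, and fix a colouring $G$ of $G_{q,s}$ that satisfies $\psi$.

Let $\mathfrak{T}_a$ be the coloured subgraph induced by the tree of $r_a$ and the companion of $r_a$, with $r_a$ as a distinguished element. A \emph{branch} of $\mathfrak{T}_a$ is the coloured subtree at a child of $r_a$, with that child as a distinguished element. The \emph{type} of a branch is its first-order theory up to quantifier rank $q+1$. The number $N$ of possible types does not depend on $s$. The \emph{profile} of $a$ consists of the colours of $r_a$ and its companion, and of the number of branches of each type in $\mathfrak{T}_a$, counted up to $q+2$. The number of possible profiles does not depend on $s$ either. So if $s$ is large enough, there is a set $Y_0\subseteq Y$ of $(q+1)N+2$ values with the same profile.

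Pick $a\in Y_0$. At most $(q+1)N$ branches of $\mathfrak{T}_a$ have a type that occurs fewer than $q+2$ times in $\mathfrak{T}_a$. Hence there is $b\in Y_0\setminus\{a\}$ such that the type of the branch at $w_{a,b}$ occurs at least $q+2$ times in $\mathfrak{T}_a$, and therefore also in $\mathfrak{T}_b$. Let $G'$ be the graph $G_{q,s}^{a,b}$ with the same colouring as $G$, and let $\mathfrak{T}_a'$ and $\mathfrak{T}_b'$ be its two modified trees, again with their companions. In the models
\begin{equation}\label{eq:trees}
\mathfrak{T}_a',\qquad \mathfrak{T}_b',\qquad \mathfrak{T}_c\ \ (c\in Y_0),
\end{equation}
each type occurs either the same number of times in all of them, or at least $q+1$ times in all of them. It follows that they satisfy the same sentences of quantifier rank $q+1$. In the Ehrenfeucht--Fra\"iss\'e game, Duplicator matches the roots and the companions, answers a move in a new branch in a new branch of the same type, and follows a winning strategy within each pair of matched branches.

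We show that $G$ and $G'$ agree on each basic local sentence of $\psi$. Let $t$, $\ell$ and $\chi$ be its parameters. Call a vertex \emph{high} if it is within distance $q$ of a root. In both graphs the values are at distance $2q+1$ from the roots. So the ball of radius $\ell$ around a high vertex stays within its own tree and companion, and high vertices of different trees are at distance greater than $2q$. The statement that some high vertex satisfies $\chi$ has quantifier rank at most $q+1$. Thus it is true in all of the models (\ref{eq:trees}) or in none of them.

In the first case, the at least $q$ unmodified trees $\mathfrak{T}_c$, with $c\in Y_0\setminus\{a,b\}$, show that the basic local sentence is true in both $G$ and $G'$. In the second case, let $H$ be the set of vertices within distance $q$ of $r_a$ or $r_b$. This set is the same in both graphs, and in neither graph does it contain a vertex that satisfies $\chi$. The ball of radius $\ell$ around a vertex outside $H$ contains neither $r_a$ nor $r_b$, so it is the same coloured subgraph in $G$ and in $G'$. Hence the same vertices satisfy $\chi$ in the two graphs. Two such vertices are at distance greater than $2\ell$ exactly when their balls of radius $\ell$ are disjoint, so the graphs again agree.

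We conclude that $G'\models\psi$, which contradicts Lemma \ref{lemma:forced}.
\end{proof}

Lemma \ref{lemma:parity} gives the lower bounds in the first and third cases of Theorem \ref{thm:classification}, and Lemma \ref{lemma:not_monadic} gives the lower bound in the second case. This finishes the proof of the theorem. For the boundary of monadic NP, a single binary input relation is enough.

\begin{corollary}\label{cor:graphs}
The following are equivalent for a prefix $Q$.
\begin{enumerate}
\item No universal quantifier of $Q$ is followed by two or more quantifiers.
\item $\ESO(Q)$ is contained in monadic NP over all finite models.
\item $\ESO(Q)$ is contained in monadic NP over finite directed graphs, with loops allowed.
\end{enumerate}
\end{corollary}
\begin{proof}
The first condition implies the second by Lemmas \ref{lemma:universal} and \ref{lemma:forall_exists}, and the second clearly implies the third. If the first condition fails, then one of $\forall\exists\exists$, $\forall\exists\forall$, $\forall\forall\exists$ and $\forall\forall\forall$ is a subsequence of $Q$. The first of these is covered by Lemma \ref{lemma:not_monadic}. For the next two, consider the sentences
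\begin{gather*}
\exists R\,\forall x\exists y\forall z\,\big(x\neq y\land R(y,x)\land(R(x,z)\leftrightarrow z=y)\big),\\
\exists R\,\forall x\forall y\exists z\,\big(x=y\lor(E(z,z)\land(R(x,z)\oplus R(y,z)))\big).
\end{gather*}
On a graph with $n$ vertices and $j$ loops they say that $n$ is even and that $n\leq 2^j$, respectively. Neither property is in monadic NP. Indeed, if a graph satisfies a $1$-ary sentence and has sufficiently many isolated vertices, then many of them have the same colour, and we can add any number of isolated vertices of that colour without falsifying the sentence.

Finally, acyclicity belongs to $\ESO(\forall\forall\forall)$, since it says that $E$ is contained in a strict partial order. It is not in monadic NP by the standard argument from Hanf's theorem \cite{FSV}. A long coloured directed path has two distant edges with isomorphic neighbourhoods, and exchanging their heads creates a cycle without changing the isomorphism type of any neighbourhood of the relevant radius.
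\end{proof}

\section{Arity of modal axioms and finite variable fragments}\label{sec:modal}

A box of polyadic modal logic can hide any number of universal quantifiers, so Theorem \ref{thm:normal_form} by itself gives no fixed bound for modal axioms. We show here that these quantifiers do not have to be counted.

We recall the logic $\PML(p,s,\neg,\cap)$ of \cite{Jaakkola}. Its formulas are built from proposition symbols, which we regard as unary relation symbols, with Boolean connectives and diamonds $\langle\mathcal{R}\rangle(\chi_1,\dots,\chi_k)$. Here $\mathcal{R}$ is a term formed from $(k+1)$-ary relation symbols by permuting coordinates, complementing and intersecting. Equivalently, $\mathcal{R}(x_0,\dots,x_k)$ is a Boolean combination of atoms whose argument lists are permutations of $x_0,\dots,x_k$. The diamond is true at $a_0$ if there is a tuple $(a_0,\dots,a_k)$ that satisfies $\mathcal{R}$ and for which each $\chi_i$ is true at $a_i$. We write $\A\chi$ for the statement that $\chi$ is true at every element.

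\begin{theorem}\label{thm:modal}
The following hold over finite models.
\begin{enumerate}
\item Let $u\geq 2$, let $\varphi$ be a prenex sentence with at most $u$ universal quantifiers and let $\chi\in\PML(p,s,\neg,\cap)$. Then every sentence $\exists\sigma\,(\varphi\land\A\chi)$ is equivalent to a $u$-ary $\ESO$-sentence.
\item For $k\geq 3$ and unrestricted input vocabularies, $\ar(\ESO(\FO^k))=k-1$.
\end{enumerate}
\end{theorem}

Both parts follow from one lemma. Call a sentence $\forall x_1\dots\forall x_k\,\alpha$ \emph{$\sigma$-uniform} if $k\geq 1$, the formula $\alpha$ is quantifier-free and every atom of $\alpha$ with a symbol from $\sigma$ contains all of the variables $x_1,\dots,x_k$.

\begin{lemma}\label{lemma:uniform}
Let $u\geq 2$ and let $\sigma$ consist of symbols of arity greater than $u$. Let $\varphi$ be a prenex sentence with at most $u$ universal quantifiers, and let $\psi$ be a conjunction of $\sigma$-uniform sentences. Then $\exists\sigma\,(\varphi\land\psi)$ is equivalent to a $u$-ary $\ESO$-sentence.
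\end{lemma}
\begin{proof}
Consider a model $\mathfrak{A}$ of the input vocabulary. The \emph{support} of a tuple is the set of its entries. A \emph{filling} of a non-empty set $B\subseteq A$ is a set of facts $R(\bar a)$, where $R\in\sigma$ and $\bar a$ has the support $B$. Interpreting $\sigma$ amounts to choosing a filling for each $B$. The truth value of the matrix of a $\sigma$-uniform sentence at a tuple with the support $B$ depends only on the filling of $B$. We call the filling \emph{legal} if it makes all matrices of $\psi$ true at all tuples with the support $B$. Thus $\psi$ holds exactly when every set has been given a legal filling. Only sets of bounded size can have illegal fillings, and they have boundedly many fillings. Hence there is a first-order sentence $\eta$ over the input vocabulary which says that every set has a legal filling.

Let $r$ be the largest arity in $\sigma$, and let $C\geq 1$ bound the number of atoms in $\varphi$. For each $R\in\sigma$, take the decoder $\delta_R$ from Lemma \ref{lemma:storage} with the constant $Cr^r$. The formulas $\delta_R^+$ define a \emph{decoded filling} of every set. Let $\mathrm{Legal}(\bar x)$ be a first-order formula which says that the decoded filling of the support of $\bar x$ is legal. We put the matrix of $\varphi$ into negation normal form and replace its literals $R(\bar x)$ and $\neg R(\bar x)$, for $R\in\sigma$, with
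\[\delta_R^+(\bar x)\land\mathrm{Legal}(\bar x)\qquad\text{and}\qquad\neg\delta_R^+(\bar x)\land\mathrm{Legal}(\bar x),\]
respectively. Let $\varphi'$ be the result. The required sentence is $\varphi'\land\eta$, with the new relation symbols existentially quantified.

Suppose that $\varphi'\land\eta$ holds. Give each set its decoded filling if this is legal, and some legal filling otherwise. Then $\psi$ holds, and each replacement implies the literal that it replaced. Thus $\varphi$ holds as well.

Conversely, suppose that $\varphi\land\psi$ holds, and fix Skolem functions for $\varphi$. The tuples that are inspected for symbols of $\sigma$ have at most $C|A|^u$ different supports. For each $R\in\sigma$, we store the truth values of $R$ on all tuples that have one of these supports. There are at most $Cr^r|A|^u$ such tuples. The decoded fillings of these supports are then the actual ones, which are legal. So the same Skolem functions satisfy $\varphi'$. The actual fillings also show that $\eta$ is true.
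\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modal}]
In both parts we introduce names for subformulas, as in the usual Scott normal form. Quantified symbols of arity at most $u$ are treated as input symbols when we apply Lemma \ref{lemma:uniform}, and they are quantified again afterwards. So we may assume that $\sigma$ contains only symbols of arity greater than $u$.

For the first part, quantify a fresh unary symbol $P_\theta$ for each subformula $\theta$ of $\chi$. If $\theta=\langle\mathcal{R}\rangle(\theta_1,\dots,\theta_k)$, let $\alpha:=\mathcal{R}(x_0,\dots,x_k)\land\bigwedge_iP_{\theta_i}(x_i)$ and define $P_\theta$ by the sentences
\[\forall x_0\exists x_1\dots\exists x_k\,(P_\theta(x_0)\to\alpha)\qquad\text{and}\qquad\forall x_0\forall x_1\dots\forall x_k\,(\alpha\to P_\theta(x_0)).\]
The second sentence is $\sigma$-uniform. The first has one universal quantifier, and so do the definitions of the other symbols $P_\theta$ and the sentence $\forall x\,P_\chi(x)$. We merge these with $\varphi$ by Lemma \ref{lemma:conjunction} and apply Lemma \ref{lemma:uniform}.

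For the second part, let $u:=k-1$ and consider a sentence of $\ESO(\FO^k)$. We replace each atom $\alpha$ that has a symbol from $\sigma$ and fewer than $k$ distinct variables $\bar x$ with a fresh atom $P_\alpha(\bar x)$, and add the $\sigma$-uniform sentence $\forall\bar x\,(P_\alpha(\bar x)\leftrightarrow\alpha)$. Next we write $\forall$ as $\neg\exists\neg$. Working from the inside out, we replace each subformula $\exists y\,\alpha$, whose free variables $\bar x$ number at most $k-1$, with a fresh atom $P(\bar x)$, and add the sentences
\[\forall\bar x\exists y\,(P(\bar x)\to\alpha)\qquad\text{and}\qquad\forall\bar x\forall y\,(\alpha\to P(\bar x)).\]
The first has at most $u$ universal quantifiers. The second is $\sigma$-uniform, because every atom of $\alpha$ with a symbol from $\sigma$ contains all $k$ variables. All fresh symbols have arity at most $u$, and what is left of the original sentence is quantifier-free. Lemmas \ref{lemma:conjunction} and \ref{lemma:uniform} now give $\ar(\ESO(\FO^k))\leq k-1$. The lower bound follows from Lemma \ref{lemma:parity}, since $\ESO(\FO^k)$ contains $\ESO(\forall^k)$.
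\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that over finite models a relational $\ESO$-sentence with $u\geq 2$ universal quantifiers needs only $u$-ary quantified relations, and that no universal quantifiers have to be added to achieve this. Using this normal form, we determined the arity of every prefix class and of the fragments with $k\geq 3$ variables, for unrestricted input vocabularies. For these fragments this settles the problem of Hella and Kuusisto \cite{HK} of when relations of high arity are redundant. We also saw that axioms of polyadic Boolean modal logic do not affect the bound $u$.

The case of one universal quantifier leaves two questions that we could not answer. Our translation of $\ESO(\exists^*\forall\exists^*)$ into binary sentences introduces a second universal quantifier, and we do not know whether some fixed arity suffices without it. We also do not know whether $\ESO(\exists^*\forall\exists\exists)$, which lies outside monadic NP, is contained in full monadic second-order logic.

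Our lower bounds above arity two are not proved for a fixed input vocabulary. Over directed graphs, any such bound would exhibit a graph property in NP that no binary $\ESO$-sentence defines. The question of whether such a property exists goes back to Fagin \cite{Fagin75}, and our methods do not address it.

\end{document}
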